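# The Worst-Case Cost of an SIS Epidemic over an Undirected Network below the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constant factors, the largest expected cost of an SIS (Susceptible–Infected–Susceptible) epidemic on an undirected network at or below the spectral threshold. We study the exact Markov chain, with recovery probability $\delta\le 1/2$ and spectral reproduction number at most $1-\epsilon$, where $0\le\epsilon\le1/2$. Let $\gamma=\max\{\epsilon,n^{-1/2}\}$. Over all networks with $n$ nodes and all sets of $s$ initially infected nodes, the worst-case expected infected time per node has order
$$\delta^{-1}\log\left(1+n^{-1/2}\min\{s^{1/2}\gamma^{-3/4},\ s^{2/3}\gamma^{-2/3}\}\right).$$
The lower bound comes from explicit networks. Thus the exponent $1$ of the inverse spectral margin in the linearized cost falls to $3/4$, and to $2/3$ when there are few seeds. At the threshold, the worst total cost of a single seed has order $n^{5/6}/\delta$. We also find the sharp order for evenly spread seeds, and we extend both results to continuous time.

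## 1. Introduction

Epidemic processes on networks describe the spread of diseases, computer viruses and information. For the SIS process, the basic guarantee is spectral: the infection disappears quickly if $\beta\rho/\delta\le1-\epsilon$, where $\beta$ and $\delta$ are the infection and recovery parameters, $\rho$ is the largest adjacency eigenvalue, and $\epsilon>0$. See Wang et al. [13], Ganesh et al. [6] and Azizan Ruhi et al. [1]. Pair correlations give better thresholds and decay rates on particular networks [2, 9].

An epidemic that disappears can still be expensive. Bose, Bodine-Baron, Hassibi and Wierman [3] charge $c_d$ for each step that a node spends infected. When every node is initially infected with probability $\alpha$, they bound the linearized cost per node by $\alpha c_d/(\delta\epsilon)$. If the infected fraction is a specified set of $\alpha n$ nodes, the same argument, like that of [6], gives $\sqrt\alpha\,c_d/(\delta\epsilon)$. The factor $1/\epsilon$ cannot be improved within the linear model. We ask how far it can be improved for the epidemic itself.

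Two lines of work come closest to this question. Persoons et al. [10] conjectured that, in continuous time with unit recovery rate, the mean-field prevalence at or below the threshold is at most $1/(1+t)$. Persoons and Van Mieghem [11] recently presented a proof, which they credit to an anonymous preprint. Their logistic envelope integrates to a cost of $O(\log(1/\epsilon))$ per node. This bound does not identify the cost of a small, badly placed seed set, and it diverges at the threshold. For SIR epidemics, where no node is infected twice, Lemonnier et al. [8] proved spectral bounds for worst-case seeds, including the sharp order $n^{2/3}$ for one seed at criticality.

Our main result, Theorem 1, gives the worst-case SIS cost for every population size and every number of seeds, for $\delta\le1/2$ and $0\le\epsilon\le1/2$. To our knowledge, its exponents $3/4$, $2/3$ and $5/6$ are new. Theorem 2 is the corresponding sharp form of the bound in [3] for evenly spread seeds.

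The upper bound replaces the resolvent used in [3] by a resolvent inequality with a quadratic term. This gives the exponent $3/4$. The exponent $2/3$ is false for the mean-field model, and its proof uses a stopping time for the random process. The main lower bound joins the seeds to all nodes of an expander of carefully chosen degree. It resembles the star-plus-random-graph example of [8], but repeated infection of the hubs calls for different parameters and a different analysis.

Sections 2 and 3 describe the networks and the infection process. Section 4 proves the theorems from three lemmas, whose proofs are in the appendices. Section 5 gives extensions, and Section 6 concludes.

## 2. Network Model

A network is a simple undirected graph on $n\ge2$ nodes, not necessarily connected. Its adjacency matrix is $A$, and $\rho=\lambda_{\max}(A)$. We write $\mathbf 1_S$ for the indicator vector of a set $S$ and $D_v$ for $\operatorname{diag}(v)$. Inequalities between vectors or matrices are entrywise, as are functions of vectors such as $v^2$. The letters $c,C$ denote positive universal constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

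Our lower bounds use complete graphs, complete bipartite graphs and the following family.

**Example 1 (Hub network).** Let $q\ge2$ and $\ell,s\ge1$ be integers, and let $m=q^2\ell\le n-s$. The *bulk* is $B=[q]\times[q]\times[\ell]$. Two bulk nodes are adjacent when they agree in exactly one of their first two coordinates. Add a set $S$ of $s$ *hubs*, each adjacent to all of $B$ and to nothing else. The remaining nodes are isolated.

The bulk is vertex-transitive of degree $d=2(q-1)\ell$. Its adjacency matrix is the Kronecker product of that of $K_q\square K_q$ with the $\ell\times\ell$ all-ones matrix. Apart from the simple eigenvalue $d$, its eigenvalues therefore lie in $\{(q-2)\ell,-2\ell,0\}$.

On the span of $\mathbf 1_S$ and $\mathbf 1_B$, the full matrix $A$ has eigenvalues $\rho>d$ and $d-\rho<0$, where
$$\rho(\rho-d)=ms.\tag{1}$$
On the orthogonal complement, $A$ acts only through the bulk edges. Hence every eigenvalue other than the simple eigenvalue $\rho$ is at most $\rho/2$. The nonnegative unit eigenvector $u$ for $\rho$ equals a constant $u_B$ on $B$, equals $u_H=(m/\rho)u_B$ on $S$, and vanishes elsewhere.

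## 3. Infection Model

We use the discrete-time chain of [3], without linearizing it. In one step, an infected node becomes susceptible with probability $\delta$. A node that was susceptible at the start of the step is infected by each infected neighbor independently with probability $\beta$. Set
$$a=1-\delta,\qquad M=aI+\beta A,\qquad L=(I-M)/\delta .$$
Throughout, we assume
$$0<\delta\le\tfrac12,\qquad 0\le\epsilon\le\tfrac12,\qquad \beta\rho\le(1-\epsilon)\delta.\tag{2}$$
Thus $\|M\|\le1-\delta\epsilon$ in operator norm, and $L$ is positive semidefinite. We may assume $\beta\le\delta$, because $\rho\ge1$ if there is an edge and $\beta$ is irrelevant otherwise.

Let $\omega_{ij}(t)$ be independent Bernoulli variables with means $M_{ij}$, independent of the initial state. The vector $X(t)\in\{0,1\}^n$ of infected nodes evolves by
$$X_i(t+1)=X_i(t)\omega_{ii}(t)+(1-X_i(t))\max_{j\ne i}\omega_{ij}(t)X_j(t).$$
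This chain need not be monotone. It is dominated by the monotone chain
$$Y_i(t+1)=\max_j\omega_{ij}(t)Y_j(t),\qquad Y(0)=X(0).$$
Write $P(t)=\mathbb EX(t)$ and $Q(t)=\mathbb EY(t)$. Union bounds give $P(t+1)\le MP(t)$ and $Q(t+1)\le MQ(t)$.

We also use the increasing *mean-field map* on $[0,1]^n$,
$$\Phi(p)_i=1-\prod_j(1-M_{ij}p_j).$$
Harris's inequality [7] states that bounded decreasing functions of independent Bernoulli variables are nonnegatively correlated. For a deterministic initial state $\xi$, it gives
$$1-Q_i(t+1)=\mathbb E\prod_j(1-M_{ij}Y_j(t))\ge\prod_j(1-M_{ij}Q_j(t)).$$
We obtain the familiar comparison (cf. [1])
$$P(t)\le Q(t)\le\Phi^t(\xi).\tag{3}$$

## 4. Epidemic cost

The expected disease cost per node is
$$C_D=\frac{c_d}{n}\sum_{t\ge0}\mathbf 1^TP(t),$$
and we call $nC_D$ the *total cost*. Both theorems involve the effective margin
$$\gamma=\max\{\epsilon,n^{-1/2}\}.$$
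The scale $n^{-1/2}$ is the known critical window of the complete graph [4].

### 4.1. Cost under worst-case seeding

**Theorem 1.** *Let $n\ge2$, $1\le s\le n$, $0<\delta\le1/2$ and $0\le\epsilon\le1/2$. Take the supremum over all networks on $n$ nodes, all $\beta$ satisfying (2), and all sets of $s$ initially infected nodes. Then*
$$\sup C_D\asymp\frac{c_d}{\delta}\log(1+\Lambda),\qquad\text{where }\ \Lambda=\frac{\min\{s^{1/2}\gamma^{-3/4},\ s^{2/3}\gamma^{-2/3}\}}{\sqrt n}.$$

The formula has three regimes.

| Number of seeds | Order of the worst total cost, in units of $c_d/\delta$ |
|---|---|
| $s\le\gamma^{-1/2}$ | $n^{1/2}s^{2/3}\gamma^{-2/3}$ |
| $\gamma^{-1/2}\le s\le n\gamma^{3/2}$ | $n^{1/2}s^{1/2}\gamma^{-3/4}$ |
| $s\ge n\gamma^{3/2}$ | $n\log\big(1+s/(n\gamma^{3/2})\big)$ |

The assumption $\delta\le1/2$ says that an infection lasts at least two steps on average. Some restriction is necessary: if $\delta=\beta=1$, the two ends of a single edge can exchange the infection forever, although $\beta\rho=\delta$. We do not treat $1/2<\delta<1$.

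The proof uses three lemmas. The first reduces the cost to a finite horizon.

**Lemma 1.** *Under (2), for any initial distribution:*

*(a) $\|Q(t)\|_2\le C\sqrt n/(\delta t)$ for all $t\ge1$.*

*(b) There is a positive integer $T\le C/(\delta\gamma)$ such that $C_D\le 2c_d\,n^{-1/2}\big\|\sum_{t<T}Q(t)\big\|_2$.*

The second gives two estimates that do not depend on $n$.

**Lemma 2.** *Assume (2), and let $X(0)=\mathbf 1_S$ with $|S|=s$. For $0<\nu\le1$, put $z=(1+\delta\nu)^{-1}$ and $\widehat Q=\delta\sum_{t\ge0}z^tQ(t)$. Then*
$$\text{(a)}\ \ \|\widehat Q\|_2\le Cs^{1/2}\nu^{-3/4},\qquad\qquad\text{(b)}\ \ \|\widehat Q\|_2\le Cs^{2/3}\nu^{-2/3}.$$

The third evaluates the examples. Define
$$\alpha=s/n,\qquad\eta=\min\{\gamma^{1/2},\ s^{1/3}\gamma^{2/3}\},\qquad\text{so that}\quad\Lambda=\sqrt{\alpha\eta}/\gamma.\tag{4}$$

**Lemma 3.** *There is a universal $\gamma_0>0$ for which the following hold. In each case the stated $\beta$ satisfies (2).*

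*(a) On $K_n$, with $\beta=(1-\epsilon)\delta/(n-1)$ and any $s$ seeds, $C_D\ge\frac{c_d}{8\delta}\log(1+\alpha/\gamma)$.*

*(b) For $s<n$, on $K_{s,n-s}$ with $\beta=\delta/(2\sqrt{sn})$ and the side of size $s$ infected, $C_D\ge\frac{c_d}{8\delta}\sqrt\alpha$.*

*(c) Suppose $\gamma\le\gamma_0$ and $\alpha<\eta/16$. Take the hub network with $q=\lfloor\sqrt{\eta/\alpha}\rfloor$ and $\ell=\lfloor(n-s)/q^2\rfloor$. With $\beta=(1-\gamma)\delta/\rho$ and the hubs infected, $C_D\ge c\,\frac{c_d}{\delta}\log(1+\Lambda)$.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

**Proof of Theorem 1.** For the upper bound, take $T$ from Lemma 1 and apply Lemma 2 with $\nu=\gamma$. Since $z^t\ge e^{-\delta\gamma T}\ge c$ for $t<T$, we get $C_D\le Cc_d\Lambda/\delta$. This suffices if $\Lambda\le1$.

Suppose $\Lambda>1$, and put $\zeta=\alpha^{2/3}/\gamma$. We have $\Lambda=\min\{\zeta^{3/4},\zeta(\gamma\sqrt n)^{1/3}\}$ and $\gamma\sqrt n\ge1$. Hence $\zeta>1$ and $\Lambda=\zeta^{3/4}$. Split the sum at $t_1=1/(\delta\alpha^{2/3})$. Use Lemma 2(a) with $\nu=\alpha^{2/3}$ up to time $t_1$, and Lemma 1(a) afterwards. Since $T/t_1\le C\zeta$,
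$$\Big\|\delta\sum_{t<T}Q(t)\Big\|_2\le C\sqrt n+C\sqrt n\sum_{t_1<t<T}\frac1t\le C\sqrt n\log(1+\Lambda).$$
Lemma 1(b) completes the upper bound.

For the lower bound, if $\alpha\ge\eta/16$, then $\Lambda\le4\alpha/\gamma$ and Lemma 3(a) applies. If $\alpha<\eta/16$ and $\gamma>\gamma_0$, then $\Lambda\le\sqrt\alpha/\gamma_0$ and Lemma 3(b) applies. Lemma 3(c) covers the remaining case. $\square$

### 4.2. Cost under evenly spread seeding

We now return to the initial condition used in [3].

**Theorem 2.** *Assume (2). If each node is initially infected with probability at most $\alpha\in(0,1]$, with arbitrary dependence between nodes, then*
$$C_D\le C\,\frac{c_d}{\delta}\log(1+\alpha/\gamma).$$
*When $\alpha n$ is an integer, this order is attained on $K_n$, with $\beta=(1-\epsilon)\delta/(n-1)$ and a uniformly random set of $\alpha n$ seeds.*

**Proof.** We have $Q(t)\le\alpha M^t\mathbf 1$, so $\|Q(t)\|_2\le\alpha\sqrt n$. Together with Lemma 1(a), this gives
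$$\|Q(t)\|_2\le\frac{C\alpha\sqrt n}{1+\alpha\delta(t+1)}.$$
The sum over $t<T$ is at most $C\delta^{-1}\sqrt n\log(1+\alpha\delta T)$. Now apply Lemma 1(b). The lower bound is Lemma 3(a). $\square$

For independent seeds in continuous time, the upper bound with $\epsilon$ in place of $\gamma$ also follows from the Riccati comparison in [11]. Theorem 2 shows in addition that the worst case levels off at $\epsilon\asymp n^{-1/2}$.

### Example: A single seed at the threshold

Take $s=1$ and $\epsilon=0$. The network in Lemma 3(c) has one hub and a bulk of degree $\asymp n^{2/3}$. Infecting the hub produces a total cost of order $n^{5/6}c_d/\delta$, and no network satisfying (2) has a larger order. A uniformly random single seed costs at most $Cn^{1/2}c_d/\delta$ on every such network.

Similarly, the number of seeds needed to make the worst total cost of order $nc_d/\delta$ is $\asymp n^{1/4}$ when they are placed deliberately. It is $\asymp n^{1/2}$ when they are placed uniformly at random.

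## 5. Extensions

### 5.1. The linear and mean-field models

Consider one seed, with $n^{-1/2}\le\epsilon\le\gamma_0$. In units of $c_d/\delta$, the worst total costs of the linear model, the mean-field model and the exact chain have the respective orders
$$\sqrt n\,\epsilon^{-1},\qquad\sqrt n\,\epsilon^{-3/4},\qquad\sqrt n\,\epsilon^{-2/3}.$$
The last is Theorem 1. We verify the other two.

For the linear model, $\mathbf 1^T(I-M)^{-1}\mathbf 1_S\le\sqrt n/(\delta\epsilon)$. On a star seeded at its center, with $\beta\rho=(1-\epsilon)\delta$, we have $\mathbf 1^T(\beta A/\delta)^k\mathbf 1_S=(1-\epsilon)^k\sqrt{n-1}$ for odd $k$. Summing over $k$ gives the matching lower bound.

For the mean-field model, $P(t)$ is replaced by $\Phi^t(\mathbf 1_S)$. The upper bound follows from Lemma 4 and (6) below with $\nu=\epsilon$, together with $\Phi^{t+T}(\mathbf 1_S)\le M^T\Phi^t(\mathbf 1_S)$ for the power $T=\lceil1/(\delta\epsilon)\rceil$. For the lower bound, run the proof of Lemma 3(c) with $\eta=\sqrt\epsilon$ and $\Lambda=\sqrt{\alpha\eta}/\epsilon$. With $b=\beta Ap$, we have
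$$Mp-pb-b^2/2\le\Phi(p)\le Mp,$$
so (12) holds with $e_t=0$. Step 3, the only step that uses $\eta^3\le s\gamma^2$, is then unnecessary, and the other steps are unchanged.

In particular, the comparison (3) alone cannot prove Theorem 1.

### 5.2. Continuous time

Both theorems hold for the continuous-time SIS process with recovery rate $1$ and infection rate $b\le(1-\epsilon)/\rho$. The cost is then a time integral, and the factor $1/\delta$ is omitted.

To see this, fix the network, set $\beta=b\delta$, and let $\delta\to0$. On nonempty states, the transition matrix is $I+\delta\mathcal Q+O(\delta^2)$, where $\mathcal Q$ is the invertible subgenerator of the continuous-time process. Thus $\delta C_D$ converges to the continuous-time cost. Our constants, example networks and ratios $\beta/\delta$ do not depend on $\delta$, so both bounds pass to the limit.

## 6. Conclusion

Under (2), we have determined up to constant factors the best cost guarantee that can be given in terms of the population size, the number of seeds and the spectral margin. The result also tells an immunization scheme what margin to aim for. The worst cost per node is $O(c_d/\delta)$ exactly when $\gamma=\Omega(\alpha^{2/3})$ for arbitrary seeds, and exactly when $\gamma=\Omega(\alpha)$ for evenly spread seeds. Our extremal networks have large degrees, and we leave open the worst case under a degree constraint.

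## Appendix A. Proofs of Lemmas 1 and 2

We begin with a nonlinear version of the resolvent equation. The variable $-\log(1-p)$ in its proof also underlies the entropy used in [11].

**Lemma 4.** *Assume (2). Let $\xi\in[0,1]^n$, $0<\nu\le1$ and $z=(1+\delta\nu)^{-1}$. There is a vector $g\ge\delta\sum_{t\ge0}z^t\Phi^t(\xi)$ such that*
$$(L+\nu I)g+\frac{\nu}{32}g^2\le3\xi.\tag{5}$$
*Moreover,*
$$\|g\|_3^2\le96\|\xi\|_{3/2}/\nu,\qquad\|g\|_2\le C\big(\|\xi\|_{3/2}/\nu\big)^{3/4}.\tag{6}$$

**Proof.** The function $r\mapsto\prod_j(1-rM_{ij}p_j)$ is convex on $[0,1]$, so $\Phi(p/2)\ge\Phi(p)/2$. By induction, $p(t):=\Phi^t(\xi/2)\ge\Phi^t(\xi)/2$. Define
$$y(t)=-\log(1-p(t)),\qquad v(t)=-\delta^{-1}\log(1-\delta p(t)).$$
The sequence $y(t)$ is bounded because every $M_{ij}<1$, and $y(0)\le\xi$. Power series give $p\le v\le2p$, $v\le y$ and $-\log(1-\beta p)\le\beta v$. They also give
$$y+\log(1-ap)-\delta v=\sum_{k\ge1}(1-a^k-\delta^k)\frac{p^k}{k}\ge a\delta p^2\ge\frac\delta8v^2.$$
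Consequently,
$$y(t+1)\le-\log(1-ap(t))+\beta Av(t)\le y(t)-\delta Lv(t)-\frac\delta8v(t)^2 .$$

Multiply by $z^t$ and sum, using
$$\sum_tz^t\big(y(t+1)-y(t)\big)=\delta\nu\sum_tz^ty(t)-(1+\delta\nu)y(0).$$
With $g=2\delta\sum_tz^tv(t)$, the result is
$$\frac12(L+\nu I)g+\frac\delta8\sum_tz^tv(t)^2\le\frac32\xi .$$
Since $\delta\sum_tz^t\le2/\nu$, Cauchy–Schwarz gives $\delta\sum_tz^tv(t)^2\ge\nu g^2/8$. This proves (5).

Take the inner product of (5) with $g$. Since $L$ is positive semidefinite, Hölder's inequality gives
$$\|g\|_2^2+\frac1{32}\|g\|_3^3\le\frac3\nu\|\xi\|_{3/2}\|g\|_3 .$$
This yields the first bound in (6). Substituting it on the right yields the second. $\square$

### Proof of Lemma 1(a)

The vectors $\vartheta(t)=\Phi^t(\mathbf 1)$ decrease in $t$, and $Q(t)\le\vartheta(t)$ by (3). Put $b_t=\delta t\,n^{-1/3}\|\vartheta(t)\|_3$.

For $t\ge1/\delta$, apply Lemma 4 with $\xi=\vartheta(t)$ and $\nu=1/(\delta t)$. Since $z^r\ge1/e$ for $r\le t$, we have $g\ge\delta t\,\vartheta(2t)/e$. Now (6) and $\|\xi\|_{3/2}\le n^{1/3}\|\xi\|_3$ give
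$$b_{2t}^2\le384e^2\,b_t.$$
Also $b_t\le2$ for $t\le t_0=\lceil1/\delta\rceil$. Hence $b_{2^kt_0}\le384e^2$ for all $k$, and monotonicity of $\vartheta$ gives $b_t\le C$ for all $t$. Therefore
$$\|\vartheta(t)\|_2\le n^{1/6}\|\vartheta(t)\|_3\le C\sqrt n/(\delta t).\qquad\square\tag{7}$$

### Proof of Lemma 1(b)

Call the link from $(j,t)$ to $(i,t+1)$ open if $\omega_{ij}(t)=1$. Let $\Gamma_t(i,j)$ be the probability of an open path from $(j,0)$ to $(i,t)$. Union bounds give $\Gamma_t\le M^t$ and $Q(r+t)\le\Gamma_tQ(r)$.

A path from $(j,0)$ to $(i,2t)$ requires two independent events: $(j,0)$ reaches level $t$, and level $t$ reaches $(i,2t)$. The second has probability at most $\vartheta_i(t)$ by (3). Since $M$ is symmetric, time reversal bounds the first by $\vartheta_j(t)$. Thus $\Gamma_{2t}\le\vartheta(t)\vartheta(t)^T$, and (7) gives
$$\|\Gamma_{2t}\|\le\min\{e^{-2\delta\epsilon t},\ Cn/(\delta t)^2\}.$$
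We can therefore choose an even $T\le C/(\delta\gamma)$ with $\|\Gamma_T\|\le1/2$. Summing over blocks of length $T$ gives
$$\Big\|\sum_{t\ge0}Q(t)\Big\|_2\le2\Big\|\sum_{t<T}Q(t)\Big\|_2.$$
The claim follows from $P\le Q$ and Cauchy–Schwarz. $\square$

### Proof of Lemma 2(a)

Apply (3) and Lemma 4 with $\xi=\mathbf 1_S$, for which $\|\xi\|_{3/2}=s^{2/3}$. $\square$

### Proof of Lemma 2(b)

Fix $f\ge0$ with $\|f\|_2=1$. Put $F_t=f^TY(t)$, and for an initial state $\xi$ define
$$H(\xi)=\delta\nu\,\mathbb E_\xi\sum_{t\ge0}z^tF_t .$$
Since $H(\mathbf 1_S)=\nu f^T\widehat Q$, it suffices to prove $H(\mathbf 1_S)\le Cs^{2/3}\nu^{1/3}$.

*Step 1: a test vector.* Let $w$ minimize the strictly convex, coercive function
$$\tfrac12w^T(L+\nu I)w+\tfrac1{36}\|w\|_3^3-\nu f^Tw .$$
The off-diagonal entries of $L$ are nonpositive, so replacing $w$ by $|w|$ cannot increase this function. Hence $w\ge0$ and
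$$(L+\nu I)w+\tfrac1{12}w^2=\nu f.\tag{8}$$
The inner product with $w$ gives $\nu\|w\|_2^2+\frac1{12}\|w\|_3^3\le\nu\|w\|_2$. Therefore $\|w\|_2\le1$ and $\|w\|_3^3\le12\nu$.

For any state $\xi$, take $g$ from Lemma 4. By (3), (8) and (5),
$$H(\xi)\le\nu f^Tg\le3w^T\xi+\sum_iw_i\Big(\frac{w_ig_i}{12}-\frac{\nu g_i^2}{32}\Big)\le3w^T\xi+\frac{\|w\|_3^3}{18\nu}\le3w^T\xi+1.\tag{9}$$
We will remove the additive constant and prove $H(\xi)\le Cw^T\xi$. Hölder's inequality then finishes the proof, since $w^T\mathbf 1_S\le s^{2/3}(12\nu)^{1/3}$.

Let $Z_t=w^TY(t)$. By (9), we may assume $Z_0\le1$. Let $\tau$ be the first time that $Z_t>1$. Terms containing $z^\tau$ are zero when $\tau=\infty$.

*Step 2: before time $\tau$.* We use an exponential transform, as is standard for branching processes. On $[0,1]$, the function $r\mapsto\log(\delta+ae^{-r})$ has second derivative at least $a\delta/e\ge\delta/6$. Hence
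$$\mathbb Ee^{-w_j\omega_{jj}}\ge e^{-aw_j+\delta w_j^2/12}.$$
For $i\ne j$, Jensen's inequality gives $\mathbb Ee^{-w_i\omega_{ij}}\ge e^{-M_{ij}w_i}$. Since $Z_{t+1}\le\sum_{i,j}w_i\omega_{ij}(t)Y_j(t)$, independence and (8) yield
$$\mathbb E[e^{-Z_{t+1}}\mid Y(t)]\ge\exp\Big(-\big(Mw-\tfrac{\delta}{12}w^2\big)^TY(t)\Big)=\exp\big(-Z_t/z+\delta\nu F_t\big).$$

Put $V_t=1-e^{-Z_t}$. Use $e^{\delta\nu F_t}\ge1+\delta\nu F_t$, $1-e^{-Z_t/z}\le V_t/z$ and $1/z\le2$. When $Z_t\le1$, we obtain
$$\mathbb E[V_{t+1}\mid Y(t)]\le V_t/z-e^{-2}\delta\nu F_t .$$
Multiply by $z^{t+1}\mathbf 1\{\tau>t\}$, take expectations and sum:
$$\mathbb E[z^\tau V_\tau]+e^{-2}z\,\delta\nu\,\mathbb E\sum_{t<\tau}z^tF_t\le V_0\le Z_0.$$
Thus times before $\tau$ contribute at most $CZ_0$ to $H(\xi)$. Since $V_\tau>1/2$, we also have $\mathbb Ez^\tau\le2Z_0$.

*Step 3: from time $\tau$ on.* Condition on $Y(t)$ with $Z_t\le1$. Then $Z_{t+1}$ is a sum of independent variables $w_iY_i(t+1)\in[0,1]$. Its mean is at most $2$, because (8) gives $Mw\le2w$.

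Reveal the summands until their sum first exceeds $1$. If this happens, the revealed sum is at most $2$, and the remaining summands have total mean at most $2$. It follows that $\mathbb E[z^\tau Z_\tau]\le4\,\mathbb Ez^\tau$. The strong Markov property and (9) now give
$$H(\xi)\le CZ_0+\mathbb E[z^\tau(3Z_\tau+1)]\le CZ_0+13\,\mathbb Ez^\tau\le CZ_0.\qquad\square$$

## Appendix B. Proof of Lemma 3

### Proof of Lemma 3(a)

Suppose $k\ge1$ nodes are infected. Let $k'$ be the number infected one step later, with conditional mean
$$\mu=ak+(n-k)\big(1-(1-\beta)^k\big).$$
We have $k/2\le\mu\le k$. Using $1-(1-\beta)^k\ge\beta k-\beta^2k^2/2$ and $(1-\epsilon)\delta\le n\beta\le2\delta$, we also have
$$k-\mu\le\delta\gamma k+3\delta k^2/n,\qquad\operatorname{Var}(k')\le3\delta k .$$
The function $\varphi(k)=\log(1+k/(\gamma n))$ satisfies $\varphi''\ge-(\gamma n)^{-2}\ge-1/n$. Hence
$$\varphi(k)-\mathbb E\varphi(k')\le\frac{k-\mu}{\gamma n+\mu}+\frac{\operatorname{Var}(k')}{2n}\le\frac{8\delta k}{n}.$$
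The chain is almost surely absorbed at $0$. Summing expectations over time gives $\varphi(s)\le8\delta C_D/c_d$. $\square$

### Proof of Lemma 3(b)

Fix a node that is not a seed. During its first infectious period, a given seed has an open link to this node with probability $\beta/(\delta+a\beta)\ge\beta/(2\delta)$. These events are independent over the seeds. The node is therefore infected at some time with probability at least $1-e^{-\sqrt\alpha/4}\ge\sqrt\alpha/8$. Seeds are infected with probability one, and each infection lasts $1/\delta$ steps on average. $\square$

### Proof of Lemma 3(c)

Given $X(t)=\xi$, the coordinates of $X(t+1)$ are independent, with means
$$\pi_i(\xi)=a\xi_i+(1-\xi_i)\big(1-(1-\beta)^{(A\xi)_i}\big).$$
We first prove a covariance estimate in the style of Dobrushin's method (cf. [5]). It does not require monotonicity.

**Lemma 5.** *Let $\delta\le1/2$, let $X(0)$ be deterministic, and put $\sigma_r=\delta P(r)+\beta AP(r)$. Then, entrywise,*
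$$\operatorname{Cov}(X(t))\le\Sigma_t:=\sum_{r<t}M^{t-1-r}D_{\sigma_r}M^{t-1-r}.$$

**Proof.** Flipping $\xi_j$ changes $\pi_i(\xi)$ by at most $M_{ij}$. For $j=i$, this uses $a\ge1/2$. Couple two copies of the chain by updating each node with a common uniform variable. Induction shows that flipping $\xi_i$ changes $\mathbb E_\xi X_j(l)$ by at most $(M^l)_{ji}$.

Now reveal the variables $X_i(r+1)$ in order of time, and one node at a time within each step. In the Doob martingale of $X_j(t)$, the increment at $(i,r+1)$ is $X_i(r+1)-\pi_i(X(r))$ times a predictable factor. This factor has absolute value at most $(M^{t-1-r})_{ji}$. Also,
$$\pi_i(\xi)(1-\pi_i(\xi))\le\delta\xi_i+\beta(A\xi)_i.$$
Summing the expected products of the increments for $X_j(t)$ and $X_k(t)$ proves the claim. $\square$

The plan is to follow the weighted infection $W_t=u^TP(t)$ for about $1/(\delta\gamma)$ steps. If $W_t$ stays large, the cost is large. If it falls substantially, many transmissions must have been wasted, which again forces a large cost.

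*Step 1: parameters.* Take $\gamma_0\le27^{-2}$, so that $\gamma\le\eta\le\sqrt\gamma\le1/27$. The hypotheses give $q\ge4$, $q^2\le n/27$, $\ell\ge1$ and $m\ge(n-s)/2\ge n/4$.

Since $q/2\le m/d\le q$, we have $ms/d^2\le4\alpha q^2\le4\eta$. By (1), $d\le\rho\le2d$. Put $R=m/\rho=u_H/u_B$ and $\theta=W_0=su_H$. Then $q/4\le R\le q$, and
$$1\le R\le\sqrt{\eta/\alpha},\qquad\frac{sR^2}{m}=\frac{ms}{\rho^2}\le4\eta,\qquad\rho\ge\frac{\sqrt n}{4}.\tag{10}$$
The normalization $mu_B^2(1+sR^2/m)=1$ gives
$$\tfrac12\le mu_B^2\le1,\qquad u_B\asymp n^{-1/2},\qquad u_H\asymp\sqrt{\eta/s},\qquad\theta\asymp\sqrt{s\eta}.$$
By Example 1, $Mu=(1-\delta\gamma)u$, and all other eigenvalues of $M$ lie in $[0,1-\delta/2]$.

By symmetry, $P(t)$ takes one value $h_t$ on the hubs and one value $x_t$ on the bulk. Let $J=\delta\sum_tx_t$. Since $C_D\ge c_dJ/(4\delta)$, we must show that $J\ge c\log(1+\Lambda)$.

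The inequality $P(t+1)\le MP(t)$ shows that $J$ is finite, that $W_t$ is nonincreasing, and that $h_{t+1}\le ah_t+\delta Rx_t$. Hence
$$\delta\sum_th_t\le1+RJ,\qquad\delta\sum_tP(t)\le\mathbf 1_S+(J/u_B)\,u.\tag{11}$$

*Step 2: the loss in one step.* For $v\ge0$, define the nonnegative symmetric matrix
$$N(v)=\beta(AD_v+D_vA)+\beta^2AD_vA.$$
Bonferroni's inequality gives
$$\pi_i(\xi)\ge(M\xi)_i-\beta\xi_i(A\xi)_i-\beta^2\binom{(A\xi)_i}{2}.$$
Weighted by $u_i$ and summed over $i$, the two subtracted terms total $\frac12\sum_{j\ne k}N(u)_{jk}\xi_j\xi_k$. Lemma 5 therefore yields
$$W_{t+1}\ge(1-\delta\gamma)W_t-\tfrac12P(t)^TN(u)P(t)-e_t,\qquad e_t=\tfrac12\sum_{j\ne k}N(u)_{jk}(\Sigma_t)_{jk}\ge0.\tag{12}$$

With $b=\beta AP(t)$, we have $P(t)^TN(u)P(t)=\sum_iu_ib_i(2P_i(t)+b_i)$. We bound the two parts of this sum separately.

- On the bulk, $b_i\le\delta(x_t+4\eta h_t)$, because $s/\rho\le4\eta/R$. Also $u^Tb\le W_t$. The bulk thus contributes at most $3\delta(x_t+4\eta h_t)W_t$.
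- On the hubs, $b_i\le\delta Rx_t$, and $su_HRx_t=(sR^2/m)\,mu_Bx_t\le4\eta W_t$. The hubs thus contribute at most $4\delta\eta(2h_t+Rx_t)W_t$.

Consequently,
$$W_{t+1}\ge(1-\delta\gamma-\delta r_t)W_t-e_t,\qquad r_t=2(1+\eta R)x_t+10\eta h_t .$$
Since $x_t\le\theta/(mu_B)=sR/m\le4\eta/R$, we have $\gamma+r_t\le27\eta\le1$. By (11), $\delta\sum_tr_t\le1+12(1+\eta R)J$.

Set $t_*=\lceil1/(\delta\gamma)\rceil$, so that $\delta\gamma t_*\le2$. Iterating, and using $1-r\ge e^{-2r}$ on $[0,1/2]$, we get
$$W_{t_*}\ge\theta\,e^{-6-24(1+\eta R)J}-\sum_{t<t_*}e_t.\tag{13}$$

*Step 3: the loss from correlations.* Let $\sigma=\sum_{r\ge0}\sigma_r$. Note that $\rho^{-1}A\mathbf 1_S=(s/\rho)\mathbf 1_B\le2\theta u$. Together with (11), this gives
$$\sigma\le\mathbf 1_S+C(\theta+\sqrt nJ)\,u.\tag{14}$$

We have $\sum_{t<t_*}\Sigma_t\le\sum_{l<t_*}M^lD_\sigma M^l$. Only off-diagonal entries enter $e_t$, so we may subtract $a^{2l}D_\sigma$ from the $l$th term. Telescoping gives
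$$M^lD_\sigma M^l-a^{2l}D_\sigma=\sum_{i<l}a^{2(l-1-i)}M^i\,(MD_\sigma M-a^2D_\sigma)\,M^i .$$
Here $0\le MD_\sigma M-a^2D_\sigma\le N(\sigma)$, and $\sum_{k\ge0}a^{2k}\le1/\delta$. Therefore
$$\sum_{t<t_*}e_t\le\frac1{2\delta}\sum_{i<t_*}\operatorname{tr}\big(N(u)M^iN(\sigma)M^i\big).$$

Expand the trace in an orthonormal eigenbasis of $M$. Separate the term in which both eigenvectors are $u$, and apply Cauchy–Schwarz to the rest. The $i$th trace is at most
$$\big(u^TN(u)u\big)\big(u^TN(\sigma)u\big)+(1-\delta/2)^i\,\|N(u)\|_F\|N(\sigma)\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. Define the seminorm $|v|_*=\rho^{-1}\big(\sum_j\deg(j)v_j^2\big)^{1/2}$. Since $\beta\rho\le\delta\le1$, for $v\ge0$ we have
$$u^TN(v)u\le3\delta\,v^Tu^2,\qquad\|N(v)\|_F\le3\beta\|AD_v\|_F\le3\delta|v|_* .$$
It follows that
$$\sum_{t<t_*}e_t\le C\big(\gamma^{-1}\|u\|_3^3\;\sigma^Tu^2+|u|_*|\sigma|_*\big).\tag{15}$$

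The two constraints $\eta^3\le s\gamma^2$ and $\eta^2\le\gamma$ in (4), together with Step 1, give
$$\|u\|_3^3\le C\big(n^{-1/2}+\eta^{3/2}s^{-1/2}\big)\le C\gamma,$$
$$|u|_*^2=\frac{ms\,u_H^2+(d+s)mu_B^2}{\rho^2}\le C\big(\eta^2+n^{-1/2}\big)\le C\gamma .$$
Also $\mathbf 1_S^Tu^2\le C\eta$ and $|\mathbf 1_S|_*^2=ms/\rho^2\le4\eta$. Substitute these bounds and (14) into (15). Using $\gamma\le\eta$ and $\theta\ge c\sqrt\eta$, we obtain
$$\sum_{t<t_*}e_t\le C\big(\eta+\sqrt{\gamma\eta}+\gamma\theta+\gamma\sqrt nJ\big)\le C\big(\theta\sqrt\eta+\gamma\sqrt nJ\big).\tag{16}$$

*Step 4: conclusion.* Since $W_t$ is nonincreasing, (11) gives
$$W_{t_*}\le\frac1{t_*}\sum_{t<t_*}W_t\le\gamma(\theta+J/u_B).$$
Combine this with (13) and (16), and divide by $\theta$. We have $\gamma\sqrt n/\theta\asymp1/\Lambda$, and (10) gives $\eta R\le\eta^2/(\gamma\Lambda)\le1/\Lambda$. With $y=(1+1/\Lambda)J$, it follows that
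$$e^{-24y}\le C_1\Big(\gamma^{1/4}+\frac{y}{1+\Lambda}\Big),$$
where $C_1\ge1$ is universal and does not depend on $\gamma_0$. Fix $\gamma_0=\min\{27^{-2},(2C_1)^{-8}\}$.

If the first term in parentheses is the larger, then $e^{-24y}\le\gamma^{1/8}$. Since $2+\Lambda\le2+1/\gamma\le\gamma^{-2}$, this gives $y\ge c\log(2+\Lambda)$. Otherwise,
$$1+\Lambda\le2C_1ye^{24y}\le2C_1(e^{25y}-1),$$
which gives the same conclusion. In both cases,
$$J=\frac{\Lambda}{1+\Lambda}\,y\ge c\log(1+\Lambda).\qquad\square$$

## References

[1] N. Azizan Ruhi, H. J. Ahn, B. Hassibi. Analysis of exact and approximated epidemic models over complex networks. arXiv:1609.09565, 2016.

[2] N. Azizan Ruhi, C. Thrampoulidis, B. Hassibi. Improved bounds on the epidemic threshold of exact SIS models on complex networks. arXiv:1603.05095, 2016.

[3] S. Bose, E. Bodine-Baron, B. Hassibi, A. Wierman. The cost of an epidemic over a complex network: A random matrix approach. arXiv:1309.2236, 2013.

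[4] R. G. Dolgoarshinnykh, S. P. Lalley. Critical scaling for the SIS stochastic epidemic. *J. Appl. Probab.* 43, 2006.

[5] H. Föllmer. A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46, 1982.

[6] A. Ganesh, L. Massoulié, D. Towsley. The effect of network topology on the spread of epidemics. *Proc. IEEE INFOCOM*, 2005.

[7] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[8] R. Lemonnier, K. Scaman, N. Vayatis. Spectral bounds in random graphs applied to spreading phenomena and percolation. arXiv:1603.07970, 2016.

[9] N. Masuda, V. M. Preciado, M. Ogura. Analysis of the susceptible-infected-susceptible epidemic dynamics in networks via the non-backtracking matrix. arXiv:1906.04269, 2019.

[10] R. Persoons, M. Sensi, B. Prasse, P. Van Mieghem. Transition from time-variant to static networks: Timescale separation in N-intertwined mean-field approximation of susceptible-infectious-susceptible epidemics. *Phys. Rev. E* 109, 034308, 2024.

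[11] R. Persoons, P. Van Mieghem. The NIMFA conjecture – a proof for humans. arXiv:2612.34343, 2026.

[12] P. Van Mieghem. Epidemic phase transition of the SIS type in networks. *EPL* 97, 48004, 2012. (The third moment of the leading eigenvector, which enters (15), appears there in the mean-field steady state.)

[13] Y. Wang, D. Chakrabarti, C. Wang, C. Faloutsos. Epidemic spreading in real networks: An eigenvalue viewpoint. *Proc. SRDS*, 2003.
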